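# Estimating the Kullback–Leibler Divergence Between Ambiguous Grammars at the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo estimators need about $1/\kappa$ samples to resolve a Kullback–Leibler (KL) divergence of size $\kappa$ between two language models. Known faster methods require the models to be unambiguous or to share a fixed parse structure. In this paper, we remove both requirements. For two arbitrary probabilistic context-free grammars, we approximate the total variation distance to small relative error in time $\kappa^{-o(1)}$, and the KL divergence in time $\kappa^{-1/2-o(1)}$. Here $\kappa$ is the quantity being estimated, and we suppress factors polynomial in grammar size and string length. The exponent $1/2$ is optimal under the randomized strong exponential time hypothesis, already for finite-state models. At each string length, our estimator is unbiased and non-negative. Its main ingredient is a small random word lattice that captures the disagreement between the grammars even when that disagreement is confined to rare strings. The results extend to gradients and to mildly context-sensitive grammars of any fixed fan-out.

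## 1 Introduction

Two standard ways to compare language models $p$ and $q$ over an alphabet $\Sigma$ are the KL divergence and the total variation (TV) distance:

$$
\mathrm{KL}=\sum_{y\in\Sigma^*}p(y)\log\frac{p(y)}{q(y)},\qquad
\mathrm{TV}=\frac12\sum_{y\in\Sigma^*}|p(y)-q(y)|.
$$

In distillation, compression and regularized fine-tuning, the two models are meant to be close. An estimate is then informative only if its error is small *relative* to the divergence.

The usual approach is Monte Carlo (MC) sampling, possibly with a control variate (Schulman, 2020) or with term-wise Rao–Blackwellization (Amini et al., 2025). The latter often reduces variance, although it can also increase it (Re et al., 2026). None of these methods changes the worst-case rate. If the models differ only on strings of total probability $\kappa$, it takes about $1/\kappa$ samples to encounter the difference.

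Amini et al. (2025) illustrate the difficulty of exact computation with finite-state models and probabilistic context-free grammars (PCFGs), and observe that approximation may nevertheless be tractable. We ask how fast it can be for these models.

Earlier algorithms rely on extra structure. The KL divergence between *unambiguous* automata can be computed by dynamic programming (Cortes et al., 2008). For TV, Feng et al. (2023) give a polynomial-time relative approximation for product distributions. The closest work to ours, Bhattacharyya et al. (2026), extends this to mixtures and to probabilistic circuits that split their variables along one *common, fixed tree*. An ambiguous grammar has no such tree. Each string may have exponentially many bracketings, and the derivations of $p$ may cancel against differently bracketed derivations of $q$. Approximate counting for context-free languages (Gore et al., 1997; Meel and de Colnet, 2024) handles ambiguity, but not cancellation. To our knowledge, no improvement on the MC exponent was known for two arbitrary PCFGs, for either divergence.

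In this paper, we determine the best exponent of $1/\kappa$ for both problems.

| | Next-symbol access, including MC | Given the grammars (this paper) |
|---|---|---|
| TV | $1$ | $0$ |
| KL | $1$ | $1/2$, optimal under randomized SETH |

The main step is to measure $\sum_y|p(y)-q(y)|$ without finding the strings that contribute to it. We cut derivations into a few pieces, sample short lists of substrings for each piece, and form the lattice of all their recombinations. We prove that a suitable cut spreads the rarity of *any* event over the pieces, so the lattice captures events far rarer than its size suggests. Parsing the lattice with random signed weights then measures the disagreement it contains.

Several ingredients are borrowed. Recombining samples is the idea behind tensor Monte Carlo and product-form estimators (Aitchison, 2019; Kuntz et al., 2022), and our mixture weights are those of marginal particle filters (Klaas et al., 2005). Our condition on the pieces is a weighted form of *spread* (see Frankston et al., 2021). Rank-one sketches of the $\ell_1$ norm of a tensor are due to Indyk and McGregor (2008); our variant uses the level sampling of Indyk and Woodruff (2005). That crude estimates on a self-reduction tree can be made accurate goes back to Sinclair and Jerrum (1989).

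## 2 Preliminaries

### 2.1 Language Models and Grammars

A **language model** is a distribution over $\Sigma^*$. Logarithms are natural unless a base is shown.

In a **grammar of fan-out** $\varphi$, each nonterminal generates tuples of non-empty strings, with a fixed number of components that is at most $\varphi$. The start symbol has one component. A rule either rewrites a nonterminal as one symbol, or builds its components by concatenating those of two other nonterminals, using each exactly once. The case $\varphi=1$ is Chomsky normal form, and it includes finite-state models. Larger $\varphi$ gives binary multiple context-free grammars (Seki et al., 1991). We fix $\varphi$, and constants in $O(\cdot)$ may depend on it.

Rules have non-negative rational weights. The probability of a non-empty string is the total weight of its derivations, and that of the empty string is given separately. We assume these probabilities sum to one.

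Let $s$ be the total bit size of the grammars for $p$ and $q$. An integer $L\ge1$ is a **length scale** for $p$ if $\Pr_{Y\sim p}[|Y|>tL]\le2^{-t}$ for all integers $t\ge0$. Models of bounded length and subcritical PCFGs have one.

### 2.2 Parse Forests

A **forest** of length $n$ has finitely many **items** $v$, each with a non-empty **scope** $\mathrm{sc}(v)\subseteq[n]$ that is a union of at most $\varphi$ intervals. Its root has scope $[n]$. It has weighted rules of two kinds:

- binary rules $v\to v'v''$, where $\mathrm{sc}(v)$ is the disjoint union of $\mathrm{sc}(v')$ and $\mathrm{sc}(v'')$;
- lexical rules $v\to a$, where $\mathrm{sc}(v)$ is a single position and $a\in\Sigma$.

A derivation from the root uses $2n-1$ rules and yields a string in $\Sigma^n$. We identify a forest with the function that sums, for each string, the weights of its derivations. Weights may be negative.

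Annotating nonterminals with their spans turns a grammar into a forest for $\Sigma^n$ with $s\,n^{O(1)}$ rules. Merging the two roots gives a forest for $p+q$. Negating the root rules of $q$ gives one for $p-q$. Deleting lexical rules restricts a forest to the strings with a given prefix. The inside algorithm sums a forest over all strings in polynomial time.

### 2.3 Monte Carlo KL Estimation

Whenever we discuss KL, we assume it is finite. We write it as a sum of non-negative terms:

$$
\mathrm{KL}=\sum_y\psi_{\mathrm{KL}}(y),\qquad
\psi_{\mathrm{KL}}=p\log\frac pq-p+q .
$$

If $p\ge q>0$, then $\psi_{\mathrm{KL}}=\int_q^p\log(t/q)\,dt\le(p-q)\log(p/q)$. If $p<q$, then $\psi_{\mathrm{KL}}\le q-p$. Every positive probability at length $n\ge1$ is at least $2^{-2sn}$, so

$$
0\le\psi_{\mathrm{KL}}(y)\le 2sn\,|p(y)-q(y)|\qquad(y\in\Sigma^n). \tag{1}
$$

Up to the factor $sn$, sampling from $(p+q)/2$ therefore gives a second moment of order at most $\mathrm{KL}$. Sampling in proportion to $|p-q|$ would give order $\mathrm{TV}\cdot\mathrm{KL}$, which is at most $\mathrm{KL}^{3/2}$ by Pinsker's inequality. Our task is to imitate this second sampler.

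## 3 Lattice-Guided Monte Carlo

We express running times through

$$
Q(N,\eta)=N\exp\sqrt{\log N\cdot\log(1/\eta)} .
$$

For all $C,\delta>0$, the AM–GM inequality gives $Q^C\le N^{C+C^2/(4\delta)}\eta^{-\delta}$. Thus $Q^{O(1)}$ is at most a polynomial in $N$ times an arbitrarily small power of $1/\eta$. Our main result is the following.

**Theorem 1.** *Let $p,q$ be given by grammars of fan-out $\varphi$ and total size $s$, and let a length scale $L$ for $p$ be given. For $\epsilon,\kappa\in(0,\frac12]$, put $N=s+L+\lceil\log(1/(\epsilon\kappa))\rceil$ and $Q=Q(N,\kappa)$. There are randomized algorithms that, with probability at least $3/4$, estimate*

*(i) $\mathrm{TV}$ to within $\epsilon\max(\mathrm{TV},\kappa)$, in expected time $Q^{O(1)}\epsilon^{-2}$;*

*(ii) $\mathrm{KL}$ to within $\epsilon\max(\mathrm{KL},\kappa)$, in expected time $Q^{O(1)}\epsilon^{-2}\kappa^{-1/2}$.*

*Proof.* See Appendix B. ∎

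**Measuring Disagreement.** The core of the algorithm is a crude estimate of the $\ell_1$ norm of a signed forest.

**Theorem 2.** *Let $f$ and $\mu\ne0$ be forests of length $n$, where $\mu$ has non-negative weights and $|f|\le\mu$ pointwise. Let $\eta\in(0,\frac12]$, and let $N\ge2$ bound $n$, $\log(1/\eta)$ and the numbers of rules. Put $V=\|f\|_1+\eta\|\mu\|_1$ and $Q=Q(N,\eta)$. In time $Q^{O(1)}$, one can sample $U>0$ such that*

$$
\mathbb E[U]\le\Gamma V,\qquad \mathbb E[1/U]\le3/V,
$$

*where $1\le\Gamma\le Q^{O(1)}$ depends only on $N$, $\eta$ and $\varphi$.*

*Proof.* The full argument is in Appendix A. It has three steps, governed by an integer $k$.

1. **Cutting.** Reveal a derivation from $\mu$ one rule at a time, and track the conditional expectation of $|f|/\mu$. In the nontrivial case, it starts at $\eta$ or more and never exceeds $1$. Its running maximum therefore crosses at most $k$ levels spaced by factors of $\eta^{-1/k}$. Cutting at these crossings leaves $O(k)$ pieces, none of which is very unlikely under $\mu$. We can guess the cut with probability $N^{-O(k)}$.
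2. **Recombining.** Each piece covers at most $2\varphi$ intervals. We sample a weighted list of substrings for each interval. The weighted $\ell_1$ norm of $f$ on the resulting lattice has mean at most $\|f\|_1$. After a correct guess, it is likely to be at least $N^{-O(k)}\|f\|_1$.
3. **Sketching.** The lattice has too many paths to enumerate, but $f$ restricted to it is a tensor of order $O(k)$. One random rank-one contraction estimates its norm within a factor $N^{O(k)}$, with probability $N^{-O(k)}$. The contraction is computed by lattice parsing.

The total cost is $(N^k\eta^{-1/k})^{O(1)}$, and we choose $k$ to balance the two factors. ∎

**The Estimator.** Fix $n\ge1$ and $\eta$. We wish to sum a function $\psi\colon\Sigma^n\to\mathbb R$. Consider the tree of prefixes of the strings $y\in\Sigma^n$ with $p(y)+q(y)>0$, and write $\varnothing$ for its root. If there are no such strings, we return zero.

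For each prefix $u$, apply Theorem 2 independently to $p-q$ and $p+q$, restricted to the extensions of $u$. Call the result $U_u$, and set

$$
\sigma_u=\min_{u'\preceq u}U_{u'}/U_\varnothing .
$$

We keep the root. If $u$ is kept, we keep each child $ua$ independently with probability $\sigma_{ua}/\sigma_u$. The **lattice-guided estimator** is the Horvitz–Thompson (1952) sum

$$
\widehat\psi=\sum_{\text{kept }y\in\Sigma^n}\frac{\psi(y)}{\sigma_y}. \tag{2}
$$

We only need to generate $U_u$ at the root and at children of kept prefixes.

**Theorem 3.** *Suppose $\psi$ can be evaluated in polynomial time and $|\psi|\le\Lambda|p-q|$ on $\Sigma^n$. With $Q=Q(s+n+\lceil\log(1/\eta)\rceil,\eta)$, the estimator $\widehat\psi$ takes expected time $Q^{O(1)}$ and satisfies*

*(i) $\mathbb E[\widehat\psi]=\sum_{y\in\Sigma^n}\psi(y)$ (unbiasedness);*

*(ii) $\widehat\psi\ge0$ whenever $\psi\ge0$ (non-negativity);*

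*(iii) $\mathbb E[\widehat\psi^{\,2}]\le Q^{O(1)}\Lambda\,(\mathrm{TV}+\eta)\sum_{y\in\Sigma^n}|\psi(y)|$ (second-moment bound).*

*Proof.* See Appendix B. ∎

**Remarks.** A positive divergence can be approximated without a known lower bound on it. Halve $\kappa$ until the output exceeds $2\kappa$, taking medians of repeated runs to control the failure probability. This gives relative error $\epsilon$, and for a divergence below $1$ it stops with $\kappa$ within a constant factor of the true value.

For models that share a fixed tree, the algorithm of Bhattacharyya et al. (2026) could serve as the guide in (2). Theorem 2 is what makes general grammars accessible.

**Complexity Analysis.** We count arithmetic operations, logarithms and biased coin flips. Apart from the logarithms in $\psi_{\mathrm{KL}}$, one run of (2) uses only rationals of bit length $Q^{O(1)}$. Each output can be rounded before averaging, so Theorem 1 also holds for bit complexity.

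## 4 Estimating the Gradient

Write the positive rule weights of $p$ as $\exp(\theta_e)$, and let $\mathrm{KL}_n=\sum_{y\in\Sigma^n}\psi_{\mathrm{KL}}(y)$. Gradients for normalized parameterizations follow by the chain rule.

**Corollary 4.** *With $Q$ as in Theorem 3, $\partial\mathrm{KL}_n/\partial\theta_e$ has an unbiased estimator with expected time $Q^{O(1)}$ and second moment at most $Q^{O(1)}(\mathrm{TV}+\eta)\,\mathrm{TV}$.*

*Proof.* Take $\psi=\partial\psi_{\mathrm{KL}}/\partial\theta_e=\log(p/q)\,\partial p/\partial\theta_e$, which is zero where $p=0$. A derivation has fewer than $2n$ rules, so $0\le\partial p/\partial\theta_e\le2np$. By (1), $|p\log(p/q)|\le(2sn+1)|p-q|$. Apply Theorem 3 with $\Lambda=2n(2sn+1)$, noting that $\sum|\psi|\le2\Lambda\,\mathrm{TV}$. ∎

## 5 Lower Bounds

### 5.1 Next-Symbol Access

A standard hidden-password argument shows that Theorem 1 must look inside the models.

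**Proposition 5.** *An algorithm that only queries next-symbol distributions needs $\Omega(1/\kappa)$ expected queries to meet either guarantee of Theorem 1 with $\epsilon=1/4$. This holds even for deterministic automata with $O(\log(1/\kappa))$ states.*

*Proof.* Let $q$ be uniform on $\{0,1\}^{v+1}$. Let $p_z$ agree with $q$, except that the last bit has law $(\frac34,\frac14)$ after the prefix $z\in\{0,1\}^v$. Both divergences between $p_z$ and $q$ are at least $2^{-v}/8$. Choose the largest $v$ for which this is at least $\kappa$.

The algorithm must distinguish $(q,q)$ from $(p_z,q)$ with advantage $1/2$. The two executions agree until it queries $z$. On $(q,q)$, it must therefore query each $z$ with probability at least $1/2$. ∎

### 5.2 Full Access

The randomized strong exponential time hypothesis (SETH; Calabro et al., 2009) implies that, for every $\delta>0$, no bounded-error algorithm decides satisfiability of CNF formulas with $v$ variables and $m$ clauses in time $2^{(1-\delta)v}\mathrm{poly}(v,m)$.

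**Theorem 6.** *Under randomized SETH, for no $\delta>0$ can the guarantee of Theorem 1(ii) with $\epsilon=1/4$ be met in expected time $\mathrm{poly}(s,L)\,\kappa^{-1/2+\delta}$. This holds even for finite-state models with full support on $\{0,1\}^L$.*

*Proof.* Take a formula with $v$ variables and $m\ge1$ non-tautological clauses. Let $w$ be the average, over clauses, of the uniform distribution on assignments falsifying that clause. Then $w(x)=0$ if $x$ satisfies the formula, and $w(x)\ge2^{-v}/m$ otherwise. Put $\alpha=2^{-v}/(16m)$. For a final bit $z$, define

$$
q(xz)=\frac{(1-\alpha)w(x)+\alpha2^{-v}}2,\qquad
p(xz)=q(xz)+(-1)^z\frac{\alpha2^{-v}}4 .
$$

Both are mixtures of $m+1$ product distributions, and hence finite-state models of polynomial size. Set $\kappa=\alpha2^{-v}/8=4^{-v}/(128m)$.

The models have the same marginal on $x$, so every $x$ contributes non-negatively to KL. A satisfying assignment contributes $\alpha2^{-v}(\frac34\log\frac32+\frac14\log\frac12)>\kappa$. If there is none, then $q(xz)\ge2^{-v}/(4m)$ everywhere, and

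$$
\mathrm{KL}\le\sum_{x,z}\frac{(p(xz)-q(xz))^2}{q(xz)}\le\frac{\alpha^2m}2=\frac\kappa4 .
$$

A correct estimate is at least $3\kappa/4$ in the first case and at most $\kappa/2$ in the second. It decides satisfiability in expected time $2^{(1-2\delta)v}\mathrm{poly}(v,m)$. Stopping after a large constant multiple of this time contradicts SETH. ∎

## 6 Conclusion

Ambiguity and incompatible parse structures do not force divergence estimation down to the MC rate. For arbitrary PCFGs, and for grammars of any fixed fan-out, the cost of estimating TV is subpolynomial in its inverse. For KL, the exponent is $1/2$, and under SETH it cannot be improved even for finite-state models.

## Limitations

We do not obtain a fully polynomial approximation scheme for TV between arbitrary PCFGs. That would require removing the factor $\exp O(\sqrt{\log N\log(1/\kappa)})$. The exponents hidden in $Q^{O(1)}$ are large, and we make no claim of practical speed. The algorithm needs the grammars and a length scale, and part (ii) needs the promise that KL is finite.

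## A Measuring a Signed Forest

This appendix proves Theorem 2. Rescale both forests so that $\|\mu\|_1=1$, and write $\tau=\|f\|_1\le1$.

Remove from $\mu$ the rules of weight zero and the items of inside weight zero, together with the rules that use them. Multiply each remaining rule weight by the inside weights of its child items, and divide by that of its parent. The rules at each item now form a probability distribution, and the function $\mu$ is unchanged. Write $P$ for the product of the rule probabilities in a derivation or in part of one. Set

$$
k=\left\lceil\sqrt{\frac{\log(1/\eta)}{\log N}}\right\rceil,\quad
D=\lceil\eta^{-1/k}\rceil,\quad
A=(4nD)^2,\quad
\gamma_0=\frac1{2(N+1)^{2k}},\quad
W=\frac{320\,\varphi kA}{\gamma_0}.
$$

We may take $N$ to be an integer. Then $W$ is an integer, and $N^k$, $D$ and $W$ are all $Q^{O(1)}$.

### A.1 Cutting

Distinct nodes of a derivation have distinct scopes, and ancestry is scope containment. In particular, each rule occurs at most once, so we may identify nodes with their rules.

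A **skeleton** is a set $S$ of rules of $\mu$ that occurs in some derivation and is closed there under lowest common ancestors. This closure is determined by scopes, so it then holds in every derivation containing $S$. We can test whether $S$ is a skeleton in polynomial time, by using dynamic programming to find a derivation with as many rules of $S$ as possible.

A **top** is the root or a child item of a rule in $S$. If the subtree at a top contains rules of $S$, then by closure it contains a highest one. We call the item that this rule expands the **hole** of the top. Every top that is not its own hole defines a **piece**.

A **filling** of a piece is a derivation from its top in which the hole, if there is one, occurs as an unexpanded leaf. A derivation containing $S$ decomposes uniquely into $S$ and fillings $t_1,\dots,t_m$ of the pieces, where $m\le2|S|+1$.

Let $I_j$ be the scope of the $j$th top minus that of its hole. It is a union of at most $2\varphi$ intervals. Positions outside $\bigcup_jI_j$ are fixed by lexical rules of $S$. A tuple $x=(x_1,\dots,x_m)$ with $x_j\in\Sigma^{I_j}$ thus specifies a string, and we write $f(x)$ for the value of $f$ on it.

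Let $\nu_j$ be the law of the yield of a filling drawn in proportion to $P$. The total $P$-weight of the fillings is at most one: if there is a hole, it is the probability that a derivation from the top visits it. Hence

$$
\sum_{t_j\text{ with yield }x_j}P(t_j)\le\nu_j(x_j). \tag{3}
$$

The inside algorithm computes all marginals of $\nu_j$, once we give the hole inside weight one and disable the lexical rules in its scope. We can therefore evaluate and sample its conditional distributions in polynomial time.

**Lemma 7.** *Suppose $\tau\ge\eta$. There are a skeleton $S$ with $|S|\le2k$ and a function $g(x)\ge0$ of total mass $\gamma\ge\gamma_0$ such that $g\le|f|/\tau$ and, for every $T\subseteq[m]$, the marginal of $g$ on the pieces in $T$ satisfies*

$$
g_T(x_T)\le\prod_{j\in T}A\,\nu_j(x_j). \tag{4}
$$

*Proof.* For a derivation $t$ with yield $y$, let $r(t)=|f(y)|/\mu(y)\in[0,1]$. Then $\pi(t)=P(t)r(t)/\tau$ is a distribution whose yield has law $|f|/\tau$.

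List the rules of $t$ in preorder as $e_1,\dots,e_{2n-1}$, and put $h_i=\mathbb E_P[r\mid e_{\le i}]$. Then

$$
h_0=\tau,\qquad h_i\le1,\qquad \pi(e_{\le i})=P(e_{\le i})\,h_i/\tau. \tag{5}
$$

*Large drops are rare.* Under $\pi$, every $h_i$ is positive, and by (5),

$$
\mathbb E_\pi\!\left[\frac1{h_{i+1}}\,\middle|\,e_{\le i}\right]
=\sum_{e_{i+1}:\,h_{i+1}>0}\frac{P(e_{i+1})}{h_i}\le\frac1{h_i}.
$$

So $1/h_i$ is a non-negative supermartingale. By the maximal inequality, for each $i$, the probability that some later $h_{i'}$ is below $h_i/(4n)$ is at most $1/(4n)$. Call $t$ *good* if this happens for none of the $2n$ indices $i$. Good derivations have $\pi$-mass at least $1/2$.

*Choosing the skeleton.* Let $H_i=\max_{i'\le i}h_{i'}$. Mark step $i$ if

$$
\lfloor\log_D(H_i/\tau)\rfloor>\lfloor\log_D(H_{i-1}/\tau)\rfloor .
$$

At most $k$ steps are marked, since $H_i/\tau\le1/\eta\le D^k$. Their closure $S(t)$ under lowest common ancestors has at most $2k$ rules. If $t$ is good and steps $a+1,\dots,b$ are unmarked, then

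$$
h_b\le H_b\le DH_a\le4nD\,h_a=\sqrt A\,h_a. \tag{6}
$$

There are at most $(N+1)^{2k}$ possible sets $S(t)$. For some $S$, the event $\mathcal G=\{t\text{ good},\ S(t)=S\}$ therefore has $\pi$-mass $\gamma\ge\gamma_0$. Let $g(x)$ be the $\pi$-mass of the derivations in $\mathcal G$ whose pieces yield $x$. Then $g\le|f|/\tau$.

*Bounding the marginals.* Split the preorder listing of a derivation containing $S$ into consecutive **runs** $z_1,z_2,\dots$. Each rule of $S$ is a run. A piece without a hole is one run. A piece with a hole gives two runs: its rules before the hole's subtree, and its rules after it. The second may be empty.

The order of the runs depends only on $S$. A run of a piece ends at the first moment when either its hole is next to be expanded or the subtree of its top is complete. Given the earlier runs, distinct values of a run thus describe disjoint events, and their conditional $\pi$-probabilities sum to at most one.

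For $t\in\mathcal G$, no run of a piece contains a marked step. By (5) and (6), such a run satisfies

$$
\pi(z_i\mid z_{<i})\le\sqrt A\,P(z_i).
$$

Now fix the fillings $t_j$ for $j\in T$, which fixes their runs. Sum $\pi(t)=\prod_i\pi(z_i\mid z_{<i})$ over the $t\in\mathcal G$ with these fillings, working from the last run to the first. A fixed run contributes at most $\sqrt A\,P(z_i)$, and any other run contributes at most one. Each piece has at most two runs, so the sum is at most $\prod_{j\in T}A\,P(t_j)$. Summing over fillings with the given yields and applying (3) proves (4). ∎

### A.2 Recombining

The intervals of one piece may be strongly dependent, like the two halves of a palindrome. A lattice must nevertheless weight them separately. The next lemma shows that this is possible.

**Lemma 8.** *Let $\nu$ be a distribution on a product of $b\le W$ finite sets. There are random non-negative functions $\omega_1,\dots,\omega_b$, with $\omega_i$ supported on at most $W_i=W^{2^{i-1}}$ points, such that $\omega(a)=\prod_i\omega_i(a_i)$ satisfies the following.*

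*(i) $\mathbb E[\omega(a)]\le1$ for all $a$, with equality if $\nu(a)>0$.*

*(ii) On the support of $\nu$, we have $\mathbb E[\omega(a)\omega(a')]\le1+K(a,a')$, where $K\ge0$ and $\sum_{a'}\nu(a')K(a,a')\le2b/W$.*

*Proof.* We build lists $\mathcal L_1,\dots,\mathcal L_b$ in order. Given the earlier lists, let

$$
\rho_i(\cdot)=\frac1{W_1\cdots W_{i-1}}\sum_{z\in\mathcal L_1\times\dots\times\mathcal L_{i-1}}\nu(\cdot\mid z).
$$

Here list entries are counted with multiplicity, and $\nu(\cdot\mid z)$ is the law of coordinate $i$ given the earlier coordinates. If $z$ has probability zero, we use the marginal law of coordinate $i$.

Let $\mathcal L_i$ consist of $W_i$ independent draws from $\rho_i$. Define $\omega_i(c)$ as the multiplicity of $c$ in $\mathcal L_i$ divided by $W_i\rho_i(c)$, or zero if $\rho_i(c)=0$. Conditionally on the earlier lists,

$$
\mathbb E[\omega_i(c)]=\mathbf 1\{\rho_i(c)>0\},\qquad
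\mathbb E[\omega_i(c)\omega_i(c')]\le1+\frac{\mathbf 1\{c=c'\}}{W_i\rho_i(c')}\quad\text{if }\rho_i(c')>0.
$$

Suppose $\nu(a')>0$ and $\prod_{l<i}\omega_l(a'_l)>0$. Then $a'_{<i}$ occurs in the sum defining $\rho_i$. Since $W_i=W\cdot W_1\cdots W_{i-1}$,

$$
W_i\rho_i(a'_i)\ge W\nu(a'_i\mid a'_{<i})>0 .
$$

Taking conditional expectations from $i=b$ down to $i=1$ proves (i). It also proves the moment bound in (ii), with

$$
1+K(a,a')=\prod_{i=1}^b\left(1+\frac{\mathbf 1\{a_i=a'_i\}}{W\nu(a'_i\mid a'_{<i})}\right).
$$

Finally, sum over the support, last coordinate first:

$$
\sum_{a'}\nu(a')\bigl(1+K(a,a')\bigr)
=\sum_{a'}\prod_i\left(\nu(a'_i\mid a'_{<i})+\frac{\mathbf 1\{a_i=a'_i\}}W\right)
\le\left(1+\frac1W\right)^b\le1+\frac{2b}W .\qquad∎
$$

Given a skeleton with $|S|\le2k$, apply Lemma 8 independently to each $\nu_j$, using the maximal intervals of $I_j$ as coordinates. This takes time $(NW)^{O(1)}$. Call the resulting product functions $\omega^{(j)}$, and put

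$$
F(x)=f(x)\prod_{j=1}^m\omega^{(j)}(x_j).
$$

**Lemma 9.** *For every such skeleton, $\mathbb E\|F\|_1\le\tau$. For the skeleton of Lemma 7, $\|F\|_1\ge\tau\gamma_0/2$ with probability at least $1/2$.*

*Proof.* The first claim follows from Lemma 8(i) and independence.

For the second, let $Z=\sum_xg(x)\prod_j\omega^{(j)}(x_j)$, so that $\|F\|_1\ge\tau Z$. By (4), $g(x)>0$ implies $\nu_j(x_j)>0$ for all $j$. Hence $\mathbb E[Z]=\gamma$.

Put $\beta=4\varphi A/W$. Using Lemma 8(ii), expanding the product, and then using (4), we get

$$
\begin{aligned}
\mathbb E[Z^2]
&\le\sum_{x,x'}g(x)g(x')\prod_j\bigl(1+K_j(x_j,x'_j)\bigr)\\
&=\gamma^2+\sum_{T\ne\emptyset}\sum_xg(x)\sum_{x'_T}g_T(x'_T)\prod_{j\in T}K_j(x_j,x'_j)\\
&\le\gamma^2+\gamma\bigl((1+\beta)^m-1\bigr).
\end{aligned}
$$

Since $m\le5k$, we have $m\beta\le\gamma_0/16$. Therefore $\operatorname{Var}Z\le2\gamma m\beta\le\gamma^2/8$. Chebyshev's inequality gives $\Pr[Z<\gamma/2]\le1/2$. ∎

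### A.3 Sketching

Regard $F$ as a tensor with one mode for each interval of each piece, indexed by the distinct substrings in that interval's list. Its order is $d\le10\varphi k$, and each dimension is at most $W_*=W^{2^{2\varphi-1}}$. Put $\lambda=1+\lfloor\log_2W_*\rfloor$ and $c=1/(8\lambda^2)$.

For each mode, independently draw a vector $\xi$ as follows. Choose $\ell$ uniformly from $\{0,\dots,\lambda-1\}$. Then set each coordinate independently to $\pm2^\ell$, with a uniform sign, with probability $2^{-\ell}$, and to zero otherwise. Let

$$
X=|\langle F,\xi_1\otimes\dots\otimes\xi_d\rangle| .
$$

**Lemma 10.** *For fixed $F$, we have $\mathbb E[X]\le\|F\|_1$ and $\Pr[X\ge c^d\|F\|_1]\ge c^d$. Moreover, $X$ can be computed in time $(NW)^{O(1)}$.*

*Proof.* Every coordinate of $\xi$ has mean absolute value one. The triangle inequality and independence across modes give the first claim.

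For the second, start with a vector $w$ sorted by decreasing absolute value. One of the $\lambda$ index ranges $[2^\ell,2^{\ell+1})$ carries at least a $1/\lambda$ fraction of its norm. For this $\ell$, we have $2^\ell|w_{2^\ell}|\ge\|w\|_1/\lambda$.

This level is chosen with probability $1/\lambda$. One of the first $2^\ell$ coordinates of $\xi$ is then nonzero with probability at least $1/2$. Condition on everything except the sign of the first such coordinate. At least one of its two signs gives $|\langle w,\xi\rangle|\ge\|w\|_1/\lambda$. Thus

$$
\mathbb E\min\bigl(|\langle w,\xi\rangle|,\|w\|_1\bigr)\ge\frac{\|w\|_1}{4\lambda^2}=2c\,\|w\|_1 .
$$

Sum these minima over the fibers of $F$ along one mode. The sum lies in $[0,\|F\|_1]$ and has mean at least $2c\|F\|_1$. It is therefore at least $c\|F\|_1$ with probability at least $c$. It is also a lower bound on the norm of the contracted tensor. Contracting the $d$ modes in turn proves the second claim.

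For the running time, write the contraction as $\sum_yf(y)\chi(y)$. Here $\chi$ is a product of functions of disjoint intervals, each supported on at most $W_*$ substrings, and of indicators for the symbols fixed by $S$. Concatenating one trie per interval gives a layered weighted automaton for $\chi$, with at most $W_*$ states between any two adjacent positions.

We intersect this automaton with $f$, following Bar-Hillel et al. (1961). Annotate each item with the automaton states at the endpoints of the maximal intervals of its scope. A lexical rule acquires the weight of the corresponding transition. In a binary rule, the children must agree at shared endpoints, and their remaining annotations pass to the parent. Annotated derivations correspond to pairs of a derivation and an automaton path with the same yield. Each rule has at most $W_*^{4\varphi}$ annotations, so the inside algorithm computes the sum in the stated time. ∎

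### A.4 Proof of Theorem 2

One **trial** proceeds as follows. Draw $2k$ elements uniformly and independently from the rules of $\mu$ together with a blank symbol. Let $S$ be the set of rules drawn. If $S$ is not a skeleton, return $X=0$. Otherwise, sample the lists and return the sketch $X$.

By Lemmas 9 and 10, $\mathbb E[X]\le\tau$. Put $\zeta=c^{10\varphi k}\gamma_0/2$. If $\tau\ge\eta$, the skeleton of Lemma 7 is drawn with probability at least $2\gamma_0$, and the same two lemmas give

$$
\Pr[X\ge\zeta\tau]\ge\zeta .
$$

Because $\log(1/\eta)\le N$, we have $\lambda=O(\log Q)=O(N)$. Hence $1/\zeta=N^{O(k)}=Q^{O(1)}$.

Run $R=\lceil\zeta^{-1}\log(1/\eta)\rceil$ independent trials, and return

$$
U=\eta+\zeta^{-1}\max_{i\le R}X_i .
$$

This takes time $Q^{O(1)}$. Recall that $V=\tau+\eta\le2$. Bounding the maximum by the sum gives $\mathbb E[U]\le\Gamma V$, with $\Gamma=R/\zeta$.

If $\tau<\eta$, then $U\ge\eta\ge V/2$ always. If $\tau\ge\eta$, then $U\ge V$ except with probability $(1-\zeta)^R\le\eta$, and $U\ge\eta$ on that event. Hence $\mathbb E[1/U]\le1/V+1\le3/V$. Undoing the rescaling completes the proof. ∎

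## B The Lattice-Guided Estimator

### B.1 Proof of Theorem 3

For a prefix $u$, define the following sums over its extensions of length $n$:

$$
V_u=\sum_{y\succeq u}\Bigl(|p(y)-q(y)|+\eta\bigl(p(y)+q(y)\bigr)\Bigr),\qquad
\Psi_u=\sum_{y\succeq u}|\psi(y)|\le\Lambda V_u .
$$

Both are additive over children. All the forests involved have polynomial size, and $Q(N^C,\eta)\le Q(N,\eta)^C$ for $C\ge1$. Theorem 2 therefore gives $\mathbb E[U_u]\le\Gamma V_u$ and $\mathbb E[1/U_u]\le3/V_u$, with a common $\Gamma=Q^{O(1)}$.

Conditionally on all the $U_u$, a prefix $u$ is kept with probability $\sigma_u>0$. Strings outside the tree have $\psi=0$. This proves (i), and (ii) is immediate.

For $u\ne\varnothing$, independence gives

$$
\mathbb E[\sigma_u]\le\mathbb E[U_u]\,\mathbb E[1/U_\varnothing]\le3\Gamma V_u/V_\varnothing .
$$

In expectation, at most $3\Gamma$ prefixes are kept at each depth. Each has at most $s$ children, which proves the time bound.

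For (iii), two strings with longest common prefix $u$ are both kept with conditional probability $\sigma_y\sigma_{y'}/\sigma_u$. Grouping pairs by $u$ gives

$$
\mathbb E[\widehat\psi^{\,2}]\le\sum_u\Psi_u^2\,\mathbb E[1/\sigma_u].
$$

Since $V_{u'}\ge V_u$ whenever $u'\preceq u$,

$$
\mathbb E[1/\sigma_u]\le1+\sum_{\varnothing\ne u'\preceq u}\mathbb E[U_\varnothing]\,\mathbb E[1/U_{u'}]\le4n\Gamma\,\frac{V_\varnothing}{V_u}.
$$

Using $\Psi_u\le\Lambda V_u$ and summing over the $n+1$ depths, we obtain

$$
\mathbb E[\widehat\psi^{\,2}]\le4n(n+1)\,\Gamma\Lambda\,V_\varnothing\Psi_\varnothing .
$$

Finally, $V_\varnothing\le2(\mathrm{TV}+\eta)$. ∎

### B.2 Proof of Theorem 1

We begin with (ii). For a non-empty $y$ with $p(y)>0$, both $p(y)$ and $q(y)$ lie in $[2^{-2s|y|},1]$. Hence $|\psi_{\mathrm{KL}}(y)-q(y)|\le3s|y|\,p(y)$, and this also holds when $p(y)=0$. For a cutoff $n_0=tL$,

$$
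\sum_{|y|>n_0}|\psi_{\mathrm{KL}}(y)-q(y)|\le3sL\sum_{i\ge t}(i+1)2^{-i}=6sL(t+2)2^{-t}.
$$

Choose $t=O(N)$ so that this is at most $\epsilon\kappa/2$. Our estimate is the sum of three parts:

- the exact contribution of the empty string;
- the exact value of $\Pr_q[|Y|>n_0]$, obtained from inside weights at lengths up to $n_0$;
- for each $1\le n\le n_0$, the average of $M$ independent copies of (2), with $\psi=\psi_{\mathrm{KL}}$ and $\eta=\kappa$.

The bias is at most $\epsilon\kappa/2$. By (1) and Theorem 3, the variance is at most $B(\mathrm{TV}+\kappa)\,\mathrm{KL}/M$, for an explicit $B=Q^{O(1)}$.

Let $K=\max(\mathrm{KL},\kappa)$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives $\mathrm{TV}+\kappa\le2\sqrt K$. The variance is thus at most $2BK^2/(M\sqrt\kappa)$. Taking $M=\lceil32B\epsilon^{-2}\kappa^{-1/2}\rceil$ makes it at most $\epsilon^2K^2/16$. By Chebyshev's inequality, the estimate is within $\epsilon K/2$ of its mean with probability at least $3/4$. The expected time is $n_0M\,Q^{O(1)}$, which proves (ii).

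For (i), use $\psi=|p-q|/2$ and replace the tail term by $\frac12\Pr_q[|Y|>n_0]$. The bias is at most $\frac12\Pr_p[|Y|>n_0]\le\epsilon\kappa/2$. The variance is at most

$$
\frac{B(\mathrm{TV}+\kappa)\,\mathrm{TV}}M\le\frac{2B\max(\mathrm{TV},\kappa)^2}M ,
$$

so $M=\lceil32B\epsilon^{-2}\rceil$ suffices. ∎
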